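\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathrm d}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\mmid}{\,\|\,}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{No Starting Point Avoids the Slow Phase of Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a Lata\l{}a--Oleszkiewicz inequality of order $\alpha\in[1,2)$, which for $\alpha=1$ is the Poincar\'e inequality, the known guarantees for Langevin Monte Carlo in dimension $d$ contain an initial slow phase of length $d^{2/\alpha-1}$. It is natural to attribute this phase to heavy tails or to a poor initialization. We show that it can occur without either. We construct a target whose smoothness, Lata\l{}a--Oleszkiewicz and Talagrand constants are all polylogarithmic in $d$, and for which mixing takes time $\widetilde\Omega(d^{2/\alpha-1})$ from \emph{every} starting point, and even from every mixture of $e^d$ isotropic Gaussians. The exponent is optimal. The same number of steps is needed for any stationary local dynamics, reversible or not, to produce an independent sample. The construction hides an expander graph in a smooth landscape by means of a sparse error-correcting code.
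\end{abstract}

\section{Introduction}

Let $\pi\propto\exp(-V)$ be a probability density on $\R^d$. The Langevin diffusion
\begin{equation}\label{eq:langevin}
\D x_t=-\nabla V(x_t)\,\D t+\sqrt2\,\D B_t
\end{equation}
and its Euler discretization, Langevin Monte Carlo (LMC), converge to $\pi$ at a speed that can be bounded using only smoothness and a functional inequality. Vempala and Wibisono~\cite{VW19} developed this point of view for the log-Sobolev inequality (LSI). Chewi, Erdogdu, Li, Shen and Zhang~\cite{CELSZ} extended it to the Lata\l{}a--Oleszkiewicz inequalities (LOI), a scale indexed by $\alpha\in[1,2]$ that runs from Poincar\'e to log-Sobolev.

Their bound has two phases. Starting from R\'enyi divergence $R_0$, the diffusion is allowed a time of order $C_{\mathsf{LOI}}R_0^{2/\alpha-1}$ before exponential decay sets in. A Gaussian initialization has $R_0=\widetilde O(d)$. For every $\alpha<2$, this \emph{slow phase} therefore costs a power of the dimension before any discretization error is counted.

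The usual picture is that $V$ grows like $\|x\|^\alpha$ and that the process needs time to come in from the tails. In that picture, the slow phase is the price of starting in the wrong place. This suggests a question which, to our knowledge, has not been studied.
\begin{quote}
\emph{Suppose that the starting point may be chosen with full knowledge of a smooth target. Can the slow phase be avoided?}
\end{quote}
One might start at the mode, at the mean, or at an exact sample. In the last case we condition on the sample, so that the question is how long it takes to obtain a second, independent one. We prove that in general none of these choices helps, and neither does any other.

\paragraph{Earlier lower bounds.}
The lower bounds that we know of choose an unfavorable initialization. Mousavi-Hosseini et al.~\cite{MFHBE} start LMC from an over-dispersed Gaussian in a slowly growing potential. Bandeira et al.~\cite{BMNW} start the chain behind a free-energy barrier. Sparse codes are a known source of such barriers (see, e.g.,~\cite{HGL}), but there they destroy the spectral gap, which we have to preserve. Table~\ref{tab} gives a comparison.

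\paragraph{Good starts and independent samples.}
On the positive side, much effort has gone into computing warm starts~\cite{AC,KV} and into initializing at data~\cite{KLV}. Liang, Mitra and Wibisono~\cite{LMW} bound the time needed to obtain an independent sample when the target is log-concave. Our results limit what can be expected in these directions from smoothness and an LOI alone.

\subsection{Contributions}

\paragraph{A sharp lower bound from every starting point.}
For each $\alpha\in[1,2)$ we construct a target with polylogarithmic smoothness and LOI constants (Theorem~\ref{thm:target}). On this target, the diffusion and LMC need time $\widetilde\Omega(d^{2/\alpha-1})$ from every point (Theorem~\ref{thm:main}). The bound holds in total variation, and it matches the R\'enyi upper bound of~\cite{CELSZ} for the diffusion.

\paragraph{The tails play no role.}
The target also satisfies Talagrand's inequality with a polylogarithmic constant, so all Lipschitz functions have Gaussian tails. As a by-product, the Talagrand and log-Sobolev constants of a well-conditioned target can differ by a factor $\widetilde\Omega(d)$ (Corollary~\ref{cor:lsi}).

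\paragraph{Slow decorrelation at equilibrium.}
The obstruction applies to all stationary processes with small steps, including those with momentum (Theorem~\ref{thm:stationary}). For a variant of the target, a standard Gaussian start mixes in polylogarithmic time, whereas a start at a typical point of the target suffers the whole slow phase (Theorem~\ref{thm:reversal}).

\subsection{Notation and organization}

We write $a\lesssim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le(\ln d)^Cb$, where $C$ is an absolute constant. The symbols $\widetilde O,\widetilde\Omega$ hide powers of $\ln d$. The order $\alpha\in[1,2)$ is fixed, and
\[
\gamma:=2/\alpha-1\in(0,1].
\]
The dimension is a multiple of $6$ and is sufficiently large in terms of $\alpha$. All $o(1)$ terms refer to $d\to\infty$ and are uniform over initializations and step sizes. We do not optimize logarithmic factors.

Section~\ref{sec:background} recalls the functional inequalities. Sections~\ref{sec:results} and~\ref{sec:applications} state the results and their consequences. Section~\ref{sec:overview} explains the construction, and Section~\ref{sec:proofs} contains the proofs, with three general lemmas placed in the appendix. Section~\ref{sec:conclusion} lists open questions.

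\section{Functional inequalities and the slow phase}\label{sec:background}

For a probability measure $\mu$, a function $f\ge0$ and $p\in(1,2)$, put $\mathcal V_p^\mu(f):=\E_\mu f^2-(\E_\mu f^p)^{2/p}$. The Poincar\'e, log-Sobolev, Lata\l{}a--Oleszkiewicz~\cite{LO} and Talagrand inequalities with constant $C$ are
\begin{align*}
\var_\mu f&\le C\,\E_\mu\|\nabla f\|^2, \tag{PI}\\
\ent_\mu(f^2)&\le 2C\,\E_\mu\|\nabla f\|^2, \tag{LSI}\\
\mathcal V_p^\mu(f)&\le C\,(2-p)^{1-\gamma}\,\E_\mu\|\nabla f\|^2, \tag{LOI}\\
W_2^2(\nu,\mu)&\le 2C\,\KL(\nu\mmid\mu), \tag{$\mathsf T_2$}
\end{align*}
for all $f$, $p$ and $\nu$. Jensen's inequality gives
\begin{equation}\label{eq:Vp}
\mathcal V_p^\mu(f)\le\min\{\var_\mu f,\ (2-p)\ent_\mu(f^2)\}.
\end{equation}
If $\mu=\int\mu_y\,Q(\D y)$, then directly from the definition,
\begin{equation}\label{eq:chain}
\mathcal V_p^\mu(f)=\int\mathcal V_p^{\mu_y}(f)\,Q(\D y)+\mathcal V_p^Q(\bar f),\qquad \bar f(y):=\|f\|_{L^p(\mu_y)}.
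\end{equation}

We use the following known facts, on Euclidean spaces and flat tori. All four inequalities tensorize. Under a $c$-Lipschitz map, their constants are multiplied by at most $c^2$. LSI implies LOI, which implies PI, and LSI implies $\mathsf T_2$~\cite{OV}. Multiplying the density by a function of oscillation ratio $c$ multiplies the PI constant by at most $c$ (Holley--Stroock). See~\cite{BGL,LO} for these facts. By~\cite{Liu}, PI with constant $C$ implies
\begin{equation}\label{eq:liu}
W_2^2(\nu,\mu)\le2C\,\chi^2(\nu\mmid\mu).
\end{equation}
Finally, the capacity criterion of Barthe, Cattiaux and Roberto~\cite{BCR} states that LOI holds with constant $O(C)$ provided that
\begin{equation}\label{eq:cap}
\mu(E)\ln^{1-\gamma}\bigl(1+1/\mu(E)\bigr)\le C\,\E_\mu\|\nabla f\|^2
\end{equation}
for all sets $E$ and locally Lipschitz $f$ with $\mathbf 1_E\le f\le1$ and $\mu(f\ne0)\le1/2$.

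Let $\mathcal R_q$ denote the R\'enyi divergence of order $q\ge2$. By~\cite[Theorem 2]{CELSZ}, under LOI the law $\mu_t$ of~\eqref{eq:langevin} satisfies $\mathcal R_q(\mu_t\mmid\pi)\le\varepsilon$ after time
\begin{equation}\label{eq:upper}
O\Bigl(qC_{\mathsf{LOI}}\,\bigl(\gamma^{-1}\,\mathcal R_q(\mu_0\mmid\pi)^{\gamma}+\ln(1/\varepsilon)\bigr)\Bigr).
\end{equation}
The standard example does not attain this bound. For $V(x)=\sum_i(1+x_i^2)^{\alpha/2}$ and $\mu_0=\mathcal N(0,I_d)$, additivity of $\mathcal R_q$ shows that time $O(\ln d)$ suffices for fixed $q$ and $\varepsilon$.

\section{Main results}\label{sec:results}

Throughout, $\Lambda:=(\ln d)^c$ for a sufficiently large absolute constant $c$, and $\pi\propto\exp(-V)$ is the target defined in Section~\ref{sec:construction}.

\begin{theorem}\label{thm:target}
The potential $V$ is $C^\infty$ and has the following properties.
\begin{enumerate}
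\item $\nabla V$ is $\Lambda$-Lipschitz and $\nabla V(0)=0$. Moreover $V(x)=\|x\|^2/(2K^2)+V_1(x)$, where $K\asymp\ln d$, each partial derivative of $V_1$ is $O(\ln d)$, and $\sup V_1-\inf V_1=O(d\ln d)$.
\item $\pi$ satisfies LOI of order $\alpha$ and $\mathsf T_2$, both with constant $\Lambda$.
\end{enumerate}
\end{theorem}

Given deterministic times $0=t_0<t_1<\cdots$, the interpolation of LMC with step sizes $t_{k+1}-t_k$ is
\begin{equation}\label{eq:lmc}
\D x_t=-\nabla V(x_{t^-})\,\D t+\sqrt2\,\D B_t,\qquad t^-:=\max\{t_k:t_k\le t\}.
\end{equation}
We regard the diffusion as the case $t^-=t$.

\begin{theorem}\label{thm:main}
Let $\mu_0$ be any mixture of at most $e^d$ Gaussians $\mathcal N(z,a^2I_d)$, with arbitrary centers $z\in\R^d$ and widths $a\ge0$. In particular, $\mu_0$ may be any point mass. Let $\mu_t$ be the law at time $t$ of the diffusion, or of LMC with any step sizes at most $1/\Lambda$. Then
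\[
\|\mu_t-\pi\|_{\TV}\ge1-o(1)\qquad\text{for all }t\le d^{2/\alpha-1}/\Lambda.
\]
\end{theorem}

Part 1 of Theorem~\ref{thm:target} gives $\mathcal R_q(\mathcal N(0,I_d)\mmid\pi)=O(d\ln d)$ for all $q$. By~\eqref{eq:upper}, the diffusion therefore mixes from $\mathcal N(0,I_d)$ in time $\widetilde O(d^{2/\alpha-1})$. Thus Theorem~\ref{thm:main} is sharp, and the best starting point improves on the standard Gaussian by logarithmic factors at most.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
\hline
Source & Obstruction & Initialization\\
\hline
\cite{MFHBE} & slowly growing potential & over-dispersed Gaussian\\
\cite{BMNW} & free-energy barrier & worst case\\
\textbf{Theorem~\ref{thm:main}} & hidden expander & every point, every isotropic Gaussian
\end{tabular}
\caption{Lower bounds on the initial phase of Langevin-type algorithms.}\label{tab}
\end{table}

The next result assumes neither reversibility nor the Markov property.

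\begin{theorem}\label{thm:stationary}
Let $x_0,x_1,\dots,x_N$ be random vectors, each with law $\pi$, such that $\mathbb P\{\|x_{k+1}-x_k\|_\infty>1/\ln d\}\le1/d$ for each $k$. If $N\le d^{2/\alpha-1}/\Lambda$, then
\[
\|\operatorname{law}(x_0,x_N)-\pi\otimes\pi\|_{\TV}\ge1-o(1).
\]
\end{theorem}

Deleting one term of $V$ gives a target for which a cold start is much better than a typical point.

\begin{theorem}\label{thm:reversal}
There are a target $\pi^\circ$ satisfying the conclusions of Theorems~\ref{thm:target} and~\ref{thm:stationary}, and a set $\Omega$ with $\pi^\circ(\Omega)=1-o(1)$, such that the following hold.
\begin{enumerate}
\item The conclusion of Theorem~\ref{thm:main} holds for $\pi^\circ$ whenever $\mu_0$ is supported on at most $e^d$ points of $\Omega$.
\item From $\mu_0=\mathcal N(0,I_d)$, the diffusion satisfies $\mathcal R_q(\mu_t\mmid\pi^\circ)\lesssim d\ln d\,\exp(-2t/(q\Lambda))$ for all $q\ge2$ and $t\ge0$.
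\end{enumerate}
\end{theorem}

\section{Applications}\label{sec:applications}

\subsection{Iteration complexity and initialization at data}

\begin{corollary}
Let $L,C>0$ satisfy $LC\ge\Lambda^2$. There is a target with $L$-Lipschitz $\nabla V$, satisfying LOI of order $\alpha$ and $\mathsf T_2$ with constant $C$, on which LMC with step sizes at most $1/L$ needs at least $LC\,d^{2/\alpha-1}/\Lambda^2$ iterations to reach total variation error $1/2$. This holds from every initialization in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Dilate space by $\sqrt{C/\Lambda}$. Times, step sizes and functional inequality constants are multiplied by $C/\Lambda$, and the Hessian is divided by the same factor.
\end{proof}

The admissible initializations include the empirical measure of $e^d$ exact samples. They also include every isotropic Gaussian kernel density estimate built from those samples.

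\subsection{Other samplers}

Theorem~\ref{thm:stationary} applies to the stationary proximal sampler with step size $h\le1/\Lambda$, because its increment is a sum of two $\mathcal N(0,hI_d)$ vectors. It also applies to exact Hamiltonian Monte Carlo and to the underdamped Langevin diffusion with any friction, observed at intervals $h\le\Lambda^{-1/2}$. There the increment is a time integral of standard Gaussian velocities, so by Jensen's inequality it is sub-Gaussian with variance proxy $h^2$. In particular, momentum gives no polynomial acceleration of the time to independence on this target.

\subsection{Talagrand versus log-Sobolev}

Otto and Villani~\cite{OV} showed that if $\nabla^2V\succeq-LI_d$ and $LC_{\mathsf T_2}<1$, then $C_{\mathsf{LSI}}\le4C_{\mathsf T_2}/(1-LC_{\mathsf T_2})^2$. Cattiaux and Guillin~\cite{CG} showed that $\mathsf T_2$ does not imply LSI in general, using a potential with unbounded Hessian. Our example shows that, even with a two-sided Hessian bound, $LC_{\mathsf{LSI}}$ is not bounded by any polynomial in $LC_{\mathsf T_2}$ and $\ln d$.

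\begin{corollary}\label{cor:lsi}
There are targets on $\R^d$ with $\|\nabla^2V\|\le1$, $C_{\mathsf T_2}=\widetilde O(1)$ and $C_{\mathsf{LSI}}=\widetilde\Omega(d)$.
\end{corollary}

\begin{proof}
Take $\alpha=1$. The diffusion started from $\mathcal N(0,I_d)$ mixes in time $O(C_{\mathsf{LSI}}\ln d)$. Compare this with Theorem~\ref{thm:main}, then dilate by $\sqrt\Lambda$.
\end{proof}

\section{Technical overview}\label{sec:overview}

\subsection{Hiding an expander in a smooth landscape}

A random walk on a sparse expander with $e^n$ vertices has a constant spectral gap, yet it needs about $n$ steps from every vertex. We would like such a walk to be the slow motion of a Langevin diffusion. Placing one well at each vertex does not work. In a well-conditioned landscape, the wells must be separated and adjacent wells must be close, whereas expanders admit no such embedding in Euclidean space.

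We instead represent each vertex by a large connected set. Split the coordinates into planes, and confine each plane to a circle. On each of $n$ \emph{symbol} circles place $K$ equally spaced wells, so that a choice of wells is a word in $\Z_K^n$. The other $n/2$ circles correspond to the \emph{checks} of a sparse code. One turn around a check circle advances the wells of the adjacent symbols by one position, at no cost in energy. The word thus changes quickly, and only its class modulo the checks, which we call the \emph{label}, is slow.

The label changes when a symbol crosses a barrier. We tune this rate to $n^{-\gamma}$, so the label is remembered for time $n^\gamma$. However, every nonconstant character of the label group involves $\Omega(n)$ symbols and so relaxes at rate $n^{1-\gamma}$. Up to logarithms, this is exactly what an LOI requires of a variable with entropy $n$. The Fourier argument is the one that Khot and Naor~\cite{KN} used to prove non-embeddability of quotients of the cube by dual codes. The new point is that such a quotient can be the slow variable of a well-conditioned Euclidean potential.

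\subsection{Removing the good starting points}

So far the origin is an excellent starting point, since by symmetry it produces a uniform label. This is the source of Theorem~\ref{thm:reversal}. More generally, a plane that is far from its circle can choose its well at random.

To rule this out, we add a mean-field term. When $D$ planes are away from their circles, each must cross a barrier of height $\gamma\ln D$ to return. The total return rate $D^{1-\gamma}$ is again just enough for the LOI. Every starting point then falls into one of two cases. Either many planes start away from their circles, and some remain trapped for time $n^\gamma$, or few do, and the label stays nearly frozen for time $n^\gamma$.

\section{Proofs and further technical details}\label{sec:proofs}

\subsection{The construction}\label{sec:construction}

Set
\[
n:=d/3,\qquad m:=n/2,\qquad M:=m+n,\qquad \ell:=\ln n,\qquad K:=\lceil\ell\rceil,\qquad\beta:=\gamma\ell.
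\]
Fix $A\in\{0,1\}^{m\times n}$ with $O(1)$ ones in each row and column, such that for every nonempty set of at most $c_0n$ columns, some row has exactly one $1$ in those columns. Here $c_0>0$ is absolute. Such matrices exist for all large even $n$, by the expansion of random biregular bipartite graphs~\cite{SS}. Consequently,
\begin{equation}\label{eq:code}
\xi\in\Z_K^n\setminus\{0\},\quad A\xi=0\bmod K\qquad\Longrightarrow\qquad|\operatorname{supp}\xi|\ge c_0n.
\end{equation}

\paragraph{Phases and labels.}
Identify $\R^d$ with $\mathbb C^M$, and call each factor a plane. Write $x_j=|x_j|\,\mathsf e(\vartheta_j)$, where $\vartheta_j\in\T:=\R/\Z$ and $\mathsf e(\vartheta)$ is the unit complex number at an angle of $\vartheta$ full turns. Take $\vartheta_j=0$ if $x_j=0$. Split $\vartheta=(u,\theta)\in\T^m\times\T^n$ into check and symbol angles, and define the phases
\[
\phi:=K\theta-A^{\mathsf T}u.
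\]
Let $\mathcal I_i$ be the set of planes on which $\phi_i$ depends. Each $\mathcal I_i$ has $O(1)$ elements, and each plane lies in $O(1)$ of these sets.

Choose real representatives of the angles, and round each coordinate of $\phi\in\R^n$ to the nearest integer, with ties rounded up. The class of the resulting vector in
\[
\mathcal G:=\Z_K^n/A^{\mathsf T}\Z_K^m,\qquad |\mathcal G|\ge K^{n/2},
\]
does not depend on the representatives. We denote it by $\lab(x)$.

\paragraph{The target.}
Fix a smooth $H:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and increases strictly in between. For $y\in\mathbb C$ let $s(y):=\bigl||y|-K\bigr|$, and define
\[
\varrho(y)\propto\exp\Bigl(-\frac{|y|^2}{2K^2}-10\ell\,H(s(y))\Bigr),\qquad
\tau(y):=1-H(5-s(y)),\qquad \zeta(y):=1-H(s(y)-5).
\]
Thus $\varrho$ is a probability density concentrated near a circle. As $s$ increases, $\tau$ rises from $0$ to $1$ on $[3,4]$, and $\zeta$ falls from $1$ to $0$ on $[6,7]$. Put
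\[
D(x):=\sum_{j=1}^M\tau(x_j),\qquad\Phi(D):=\gamma\int_0^D\ln(1+r)\,\D r,\qquad P_0:=\varrho^{\otimes M},\qquad P:=\mathcal Z^{-1}e^{\Phi(D)}P_0,
\]
where $\mathcal Z$ is the normalizing constant. Next let
\[
w(\phi):=H(6\dist(\phi,\Z)),\qquad Z(b):=\int_0^1e^{-bw},\qquad b_i(x):=\beta\prod_{j\in\mathcal I_i}\zeta(x_j).
\]
The target is
\begin{equation}\label{eq:target}
\pi(x):=P(x)\prod_{i=1}^n\frac{\exp\bigl(-b_i(x)\,w(\phi_i(x))\bigr)}{Z(b_i(x))}.
\end{equation}
The target $\pi^\circ$ is defined in the same way with $P_0$ in place of $P$.

Both $P(x)$ and $b(x)$ depend only on the radii $|x_j|$. For $b\in[0,\beta]^n$, the function
\[
\nu_b(u,\theta):=\prod_{i=1}^n e^{-b_iw(\phi_i)}/Z(b_i)
\]
is a probability density on $\T^M$, as one sees by integrating each $\theta_i$. Hence the radii have the same law under $\pi$ as under $P$, and given the radii, the angles have law $\nu_{b(x)}$.

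\paragraph{Basic estimates.}
We have $0\le\Phi'\le\ln(2n)$ on $[0,M]$, and $\varrho(s>2)\lesssim Kn^{-10}$. Let $D_{-j}:=D-\tau(x_j)$. Under $P$, the conditional density of $x_j$ given the other planes, relative to $\varrho$, has oscillation ratio at most $(2+D_{-j})^\gamma\le2n$. With $\Omega:=\{x:\max_js(x_j)\le2\}$, it follows that
\begin{equation}\label{eq:rare}
P\bigl(s(x_j)>2\mid x_{-j}\bigr)\le n^{-8},\qquad \pi(\Omega^{\mathsf c}),\ \pi^\circ(\Omega^{\mathsf c})\le2n^{-7},\qquad1\le\mathcal Z\le(1+n^{-8})^M=1+o(1).
\end{equation}
Since $\tau\ge0$ has bounded Hessian, $\|\nabla\tau\|^2\lesssim\tau$. Therefore
\begin{equation}\label{eq:gradD}
\|\nabla D\|^2\lesssim D.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:target}, part 1]
The interaction $b_iw(\phi_i)+\ln Z(b_i)$ vanishes unless all planes of $\mathcal I_i$ satisfy $s\le7$. In that region, $\phi_i$ is smooth with first and second derivatives $O(1)$. Also $|(\ln Z)'|,|(\ln Z)''|\le1$. So the interaction is smooth, its value and gradient are $O(\ell)$, and its Hessian is $O(\ell^2)$. By bounded overlap of the sets $\mathcal I_i$, the sum of these Hessians has operator norm $O(\ell^2)$.

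The terms $10\ell H(s(x_j))$ are $O(\ell)$ together with their first two derivatives. The term $\Phi(D)$ is $O(d\ell)$ and has partial derivatives $O(\ell)$. Its Hessian $\Phi'\nabla^2D+\Phi''\nabla D\,\nabla D^{\mathsf T}$ has norm $O(\ell)$, by~\eqref{eq:gradD} and $\Phi''\le1/(1+D)$. All these terms are constant near the origin.
\end{proof}

\subsection{Functional inequalities for the angles}

Let $\mathfrak q_b\propto e^{-bw}$ be a law on the interval $[-1/2,1/2]$. Take independent variables: $\tilde u$ uniform on $(\R/K\Z)^m$, $\omega\sim\bigotimes_i\mathfrak q_{b_i}$, and $\sigma$ uniform on $\Z_K^n$. Then
\begin{equation}\label{eq:Theta}
\Theta(\tilde u,\omega,\sigma):=\Bigl(\tilde u,\ \frac{\sigma+\omega+A^{\mathsf T}\tilde u}{K}\Bigr)\bmod1
\end{equation}
has law $\nu_b$, and its label is almost surely the class of $\sigma$. In particular, $\lab$ is uniform on $\mathcal G$ under $\pi$ and under $\pi^\circ$. The map $\Theta$ is $O(1)$-Lipschitz in $(\tilde u,\omega)$, and
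\begin{equation}\label{eq:gauge}
\Theta(\tilde u-k,\omega,\sigma+A^{\mathsf T}k)=\Theta(\tilde u,\omega,\sigma)\qquad\text{for all }k\in\Z_K^m.
\end{equation}

\begin{proposition}\label{prop:angles}
Uniformly in $b\in[0,\beta]^n$, the measure $\nu_b$ satisfies LOI of order $\alpha$ and $\mathsf T_2$ with constants $\widetilde O(1)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:onesite} and tensorization, the law of $(\tilde u,\omega)$ satisfies LSI with constant $\widetilde O(1)$.

\textbf{The LOI.} Let $F:=f\circ\Theta$ and $G(\sigma):=\E[F^p\mid\sigma]^{1/p}$. By~\eqref{eq:Vp} and~\eqref{eq:chain},
\begin{equation}\label{eq:fastslow}
\mathcal V_p^{\nu_b}(f)\le\widetilde O(1)\,(2-p)\,\E_{\nu_b}\|\nabla f\|^2+\mathcal V_p(G).
\end{equation}
Consider the Dirichlet form on $\Z_K^n$,
\[
\mathcal D(G):=\sum_i\E\var_{\sigma_i}G=\sum_{\xi}|\operatorname{supp}\xi|\,|\widehat G(\xi)|^2.
\]
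By~\eqref{eq:gauge}, $G$ is invariant under translation by $A^{\mathsf T}\Z_K^m$, so $\widehat G(\xi)=0$ unless $A\xi=0$. For any such function,~\eqref{eq:code} gives
\begin{equation}\label{eq:gap}
\var G\le\mathcal D(G)/(c_0n).
\end{equation}
Tensorizing the LSI for the uniform law on $K$ points gives $\ent(G^2)\lessapprox\mathcal D(G)$. Hence, by~\eqref{eq:Vp},
\[
\mathcal V_p(G)\lessapprox\min\{2-p,\ 1/n\}\,\mathcal D(G)\le(2-p)^{1-\gamma}\,n^{-\gamma}\,\mathcal D(G).
\]
Minkowski's inequality yields $|G(\sigma)-G(\sigma')|\le\|F(\cdot,\sigma)-F(\cdot,\sigma')\|_{L^2}$, and so
\[
\E\var_{\sigma_i}G\le\E\var_{\sigma_i}F\le\E\var_{\sigma_i,\omega_i}F\le e^\beta\,\E_{\nu_b}|\partial_{\theta_i}f|^2.
\]
The last step is Holley--Stroock on the circle, since resampling $(\sigma_i,\omega_i)$ resamples $\theta_i$ alone. As $e^\beta=n^\gamma$, the LOI follows.

\textbf{Talagrand's inequality.} Let $\nu=g\nu_b$ be a probability measure, and write $\mathsf H:=\KL(\nu\mmid\nu_b)$. By~\eqref{eq:gauge}, $g_1:=\E[g\circ\Theta\mid\sigma]$ is a function of the label. Applying $\mathsf T_2$ for $(\tilde u,\omega)$ conditionally on $\sigma$ gives $W_2^2(\nu,g_1\nu_b)\lessapprox\mathsf H$. Moreover $\ent g_1\le\mathsf H$.

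Join two elements of $\mathcal G$ if they have representatives differing in one coordinate. For $E\subseteq\mathcal G$, the quantity $\mathcal D(\mathbf 1_E)/n$ is at most the measure of the outer vertex boundary of $E$. By~\eqref{eq:gap}, adding this boundary multiplies the measure of $E$ by at least $1+c_0/2$, as long as that measure is at most $1/2$. Therefore $\mathcal G$, equipped with the \emph{square root} of the graph distance, satisfies the hypothesis of Lemma~\ref{lem:growth}(2) with $C=O(1)$. We obtain a density $g_2$ on $\mathcal G$ with $\var g_2\lesssim\mathsf H$, and a coupling of $g_1$ and $g_2$ with expected graph distance $O(\mathsf H)$.

For $k\in\Z_K^n$, translating $\theta$ by $k/K$ preserves $\nu_b$, adds $k$ to the label, and moves points by squared distance at most $|\operatorname{supp}k|$. The coupling therefore lifts, and $W_2^2(g_1\nu_b,g_2\nu_b)\lesssim\mathsf H$. Finally, the LOI just proved and~\eqref{eq:liu} give $W_2^2(g_2\nu_b,\nu_b)\lessapprox\var g_2\lesssim\mathsf H$.
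\end{proof}

\subsection{Functional inequalities for the radii}

By Lemma~\ref{lem:onesite}, $\varrho$ and $P_0$ satisfy LSI with a constant $C_0=\widetilde O(1)$.

\begin{proposition}\label{prop:radii}
The measure $P$ satisfies LOI of order $\alpha$ and $\mathsf T_2$ with constants $\widetilde O(1)$.
\end{proposition}

\begin{proof}
Expectations are under $P$, and $\mathcal E(f):=\E\|\nabla f\|^2$.

\textbf{Two preliminary inequalities.} Let $\E_j$ and $\var_j$ be conditional on $x_{-j}$. By~\eqref{eq:rare} and Holley--Stroock,
\[
\E_j[\tau(x_j)f^2]\le2\var_jf+2n^{-8}\,\E_jf^2\le2C_0\,(2+D_{-j})^\gamma\,\E_j\|\nabla_jf\|^2+2n^{-8}\,\E_jf^2.
\]
Divide by $(2+D_{-j})^\gamma$, take expectations, and sum over $j$. Since $D_{-j}\le D$, we get
\begin{equation}\label{eq:hardy}
\E\bigl[D\,(2+D)^{-\gamma}f^2\bigr]\le2C_0\,\mathcal E(f)+3n^{-7}\,\E f^2.
\end{equation}
Next apply the LSI for $P_0$ to $\tilde f:=f\sqrt{\D P/\D P_0}$. Since $\Phi\ge0$, we have $\ent_{P_0}(\tilde f^2)\ge\ent_P(f^2)-\ln\mathcal Z\;\E f^2$. By~\eqref{eq:gradD}, $\|\nabla\Phi(D)\|^2\lesssim\ell^2D$. Thus, for some $1\le C_1=\widetilde O(1)$,
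\begin{equation}\label{eq:defective}
\ent_P(f^2)\le C_1\,\mathcal E(f)+C_1\,\E[Df^2]+\tfrac1{12}\,\E f^2.
\end{equation}

\textbf{The LOI.} We claim that, for $R\ge1/3$,
\begin{equation}\label{eq:FK}
P(f\ne0)\le e^{-R}\qquad\Longrightarrow\qquad R^{1-\gamma}\,\E f^2\lessapprox\mathcal E(f).
\end{equation}
Put $D_0:=R/(8C_1)$ and $f_1:=(1-H(D/D_0))f$. Then $f_1=f$ on $\{D\le D_0\}$ and $f_1=0$ on $\{D\ge2D_0\}$. Jensen's inequality gives $\ent_P(f_1^2)\ge R\,\E f_1^2$. By~\eqref{eq:defective} and~\eqref{eq:gradD},
\[
\tfrac R2\,\E f_1^2\le C_1\,\mathcal E(f_1)\lessapprox\mathcal E(f)+\E[f^2\mathbf 1_{D\ge D_0}].
\]
The function $D(2+D)^{-\gamma}$ is increasing, and its value at $D_0$ is $\gtrapprox R^{1-\gamma}$. So~\eqref{eq:hardy} gives
\[
\E[f^2\mathbf 1_{D\ge D_0}]\lessapprox R^{\gamma-1}\bigl(\mathcal E(f)+n^{-7}\,\E f^2\bigr).
\]
Together these bounds yield $\E f^2\lessapprox R^{\gamma-1}\mathcal E(f)+n^{-7}\E f^2$, which proves~\eqref{eq:FK}.

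Now let $E$ and $f$ be as in~\eqref{eq:cap}, and set $a:=P(E)$. If $P(f>1/2)\ge\sqrt a$, then~\eqref{eq:FK} with $R=\ln2$ gives $\mathcal E(f)\gtrapprox\sqrt a$. Otherwise, apply~\eqref{eq:FK} to $(f-1/2)_+$ with $R=\frac12\ln(1/a)$. In either case $\mathcal E(f)\gtrapprox a\ln^{1-\gamma}(1+1/a)$, so the LOI holds.

\textbf{Talagrand's inequality.} We now have PI. By~\eqref{eq:liu} and Lemma~\ref{lem:growth}(2), it suffices to show that
\begin{equation}\label{eq:Pgrowth}
P(E^r)\ge\min\{2^kP(E),\ 1/4\}\qquad\text{for some }r\lessapprox\sqrt k,
\end{equation}
for every closed $E$ and integer $k\ge1$. Here $E^r$ is the closed $r$-neighborhood of $E$. Let $E_1$ consist of the points of $E$ having fewer than $k$ planes with $s>2$, and let $E_2:=E\setminus E_1$.

We have $\D P/\D P_0\le(2n)^k$ on $E_1$, and $\D P/\D P_0\ge1/2$ everywhere. Lemma~\ref{lem:growth}(1) for $P_0$, with $O(k\ell)$ in place of $k$, gives $P(E^r)\ge\min\{2^{k+1}P(E_1),1/4\}$ for some $r\lessapprox\sqrt k$.

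For $E_2$, consider the angle-preserving map on $\{s>2\}$ which sends a radius $\rho\le2K^2$ to $K+\rho/(2K^2)$, and a radius $\rho>2K^2$ to $\rho-K^2$. It moves points by at most $2K^2$. The image of $\varrho|_{\{s>2\}}$ is at most $n^{-9}\varrho$, because the density ratio is $O(K^2n^{-10})$ on the first branch and at most $2e^{-3K^2/2}$ on the second. Applying this map to a set $S$ of $k$ planes changes $e^{\Phi(D)}$ by a factor of at most $(2n)^k$. Hence
\[
P\{x\in E:s(x_j)>2\text{ for all }j\in S\}\le(2n^{-8})^k\,P\bigl(E^{2K^2\sqrt k}\bigr).
\]
Summing over the at most $(2n)^k$ choices of $S$ gives $P(E^{2K^2\sqrt k})\ge2^{k+1}P(E_2)$. One of $E_1,E_2$ carries half of the mass of $E$, so~\eqref{eq:Pgrowth} follows.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:target}}\label{sec:glue}

Conditioning on the radii alone is not enough, because circles of large radius have large Poincar\'e constants. We therefore also reveal the angles of distant planes.

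Given $y\in\mathbb C^M$, draw $\vartheta\sim\nu_{b(y)}$ and independent uniform variables $U_j\in[-1/2,1/2]$. Let $\pi_y$ be the law of $x$ defined by
\begin{equation}\label{eq:kernel}
x_j:=\begin{cases}|y_j|\,\mathsf e(\vartheta_j),&|y_j|\le2K,\\[2pt]
y_j\,\mathsf e\bigl(\{1-H(|y_j|/3K)\}\,U_j\bigr),&|y_j|>2K.\end{cases}
\end{equation}
If $|y_j|>K+7$, then $\vartheta_j$ is uniform and independent of the other angles. Since $P$ is invariant under rotations of each plane, it follows that $\pi=\int\pi_y\,P(\D y)$. It also follows that for $K+7<|y_j|<3K$, either formula in~\eqref{eq:kernel} gives the same law $\pi_y$.

Each $\pi_y$ is an $O(K)$-Lipschitz image of the law of $(\vartheta,U)$. By Proposition~\ref{prop:angles}, it satisfies LOI and $\mathsf T_2$ with constants $\widetilde O(1)$. We claim that
\begin{equation}\label{eq:Winf}
W_\infty(\pi_y,\pi_{y'})\lesssim\ell\,\|y-y'\|.
\end{equation}
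By the triangle inequality, it is enough to prove this locally. We may thus use the same formula in~\eqref{eq:kernel} for $y_j$ and $y_j'$. Both formulas are $O(1)$-Lipschitz in $y_j$ for fixed $(\vartheta,U)$. Generate the angles by~\eqref{eq:Theta}, using the same $\tilde u,\sigma,U$ and coupling each $\omega_i$ by quantiles. We have $|\partial_b\mathfrak q_b|\le\mathfrak q_b$, and $\mathfrak q_b$ is nonincreasing on $[0,1/2]$. A quantile $\omega\ge0$ therefore satisfies
\[
|\partial_b\omega|\le\frac1{\mathfrak q_b(\omega)}\int_\omega^{1/2}\mathfrak q_b\le\frac12,
\]
and negative quantiles are symmetric. The map $y\mapsto b(y)$ is $O(\ell)$-Lipschitz, and $x$ is $O(1)$-Lipschitz in $\omega$. This proves~\eqref{eq:Winf}.

Let $f\ge0$ be $C^1$, bounded, and with bounded gradient. By~\eqref{eq:Winf} and Minkowski's inequality, $\bar f(y)=\|f\|_{L^p(\pi_y)}$ is Lipschitz, with
\[
\|\nabla\bar f(y)\|^2\lesssim\ell^2\,\E_{\pi_y}\|\nabla f\|^2\quad\text{for a.e. }y.
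\]
The LOI for $\pi$ now follows from~\eqref{eq:chain} and the LOIs for $\pi_y$ and $P$.

For $\mathsf T_2$ we use Marton's coupling argument~\cite{Mar}. Given $\mu=g\pi$, disintegrate $g(x)\,\pi_y(\D x)P(\D y)$ as $\mu_y(\D x)Q(\D y)$. By~\eqref{eq:Winf} and the chain rule for $\KL$,
\[
W_2^2(\mu,\pi)\lesssim\int W_2^2(\mu_y,\pi_y)\,Q(\D y)+\ell^2\,W_2^2(Q,P)
\lessapprox\int\KL(\mu_y\mmid\pi_y)\,Q(\D y)+\KL(Q\mmid P)=\KL(\mu\mmid\pi).
\]
This proves Theorem~\ref{thm:target}. The same proof, with $P_0$ in place of $P$, applies to $\pi^\circ$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Set $T:=n^\gamma/\ell^3\ge d^\gamma/\Lambda$. The step sizes are at most $\ell^{-6}$.

\subsubsection{Equations for the radii and phases}

Stop the process the first time that the Brownian motion in some plane moves by more than $\ell^{-2}$ within a time interval of length $\ell^{-6}$. This occurs before $T$ with probability at most $n^{O(1)}e^{-\Omega(\ell^2)}=o(1)$. All statements below are made up to this stopping time.

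By part 1 of Theorem~\ref{thm:target}, a plane that lies in the disc of radius $2K$ at time $t^-$ or at time $t$ moves by $O(\ell^{-2})$ between these times. An interaction involving any other plane vanishes near both $x_{t^-}$ and $x_t$. Each interaction has Hessian $O(\ell^2)$. Thus, up to an error $O(1)$, the drift of a plane in that disc may be evaluated at $x_t$ instead of $x_{t^-}$, provided that we retain the coefficient
\[
\lambda_t:=\Phi'(D(x_{t^-}))\in[0,2\ell].
\]

Write $s_j(t):=s(x_{j,t})$. Where $s_j<6$, the interactions do not depend on $|x_j|$. So whenever $0<s_j<6$, It\^o's formula gives
\begin{equation}\label{eq:radial}
\D s_j=\bigl\{-10\ell\,H'(s_j)+\lambda_t\,H'(5-s_j)+O(1)\bigr\}\,\D t+\sqrt2\,\D B^j.
\end{equation}
Here $B^j$ is the integral of $\nabla s(x_j)$ against the Brownian motion of plane $j$, with a fixed unit vector used where $\nabla s$ is undefined. By L\'evy's characterization, $B^1,\dots,B^M$ are independent standard Brownian motions.

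As long as all planes of $\mathcal I_i$ satisfy $s<6$, we can follow $\phi_i$ continuously in $\R$. In this region $b_i=\beta$ and $v_t:=\|\nabla\phi_i(x_t)\|^2\asymp1$. The vector $\nabla\phi_i$ is orthogonal to the gradient of every function of the radii. Distinct phases share only check planes, so $\langle\nabla\phi_i,\nabla\phi_{i'}\rangle=O(K^{-2})$ for $i'\ne i$, and this is nonzero for only $O(1)$ indices $i'$. Therefore
\begin{equation}\label{eq:angular}
\D\phi_i=\bigl\{-\beta\,v_t\,w'(\phi_i)+O(1)\bigr\}\,\D t+\sqrt{2v_t}\,\D\widetilde B
\end{equation}
for a standard Brownian motion $\widetilde B$.

\subsubsection{The two kinds of starting point}

\begin{proposition}\label{prop:dichotomy}
Fix $\delta\in(0,1)$. Let $x_0\in\R^d$ be deterministic, and put $J:=\{j:s_j(0)>2+\delta\}$. In what follows, $o(1)$ may depend on $\delta$ but not on $x_0$.
\begin{enumerate}
\item If $|J|\ge\delta n$, then with probability $1-o(1)$ we have $x_t\notin\Omega$ for all $t\le T$.
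\item If $|J|<\delta n$, then with probability $1-O(\delta)-o(1)$ there are at least $7n/8$ indices $i$ such that, throughout $[0,T]$, all planes of $\mathcal I_i$ satisfy $s<3$ and $|\phi_i(t)-\phi_i(0)|\le2$.
\end{enumerate}
The second statement also holds for the dynamics associated with $\pi^\circ$.
\end{proposition}

\begin{proof}
\textbf{Many planes away from their circles.} By~\eqref{eq:radial}, there is an absolute $C$ such that $\D s_j\ge\D X^j$ whenever $2\le s_j<6$, where $X^j_t:=\sqrt2B^j_t-Ct$. Consider the events
\[
E_j:=\bigl\{X^j_1\ge3,\ \text{and}\ X^j_t-X^j_{t'}>-\delta\text{ for all }0\le t'\le t\le2\bigr\}.
\]
They are independent, and each has the same probability $c(\delta)>0$. Suppose that $j\in J$ and $E_j$ occurs. Compare $s_j$ with $X^j$ from time $0$, or from the last time at which $s_j\ge6$ if there is one. Until $s_j$ first hits $2$, this gives
\[
s_j(t)\ge\min\{2+\delta+X^j_t,\ 6-\delta\}>2\qquad(t\le2).
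\]
So $s_j>2$ on $[0,2]$ and $s_j\ge4$ on $[1,2]$.

Fix a grid time $t_*\in[1,2]$. With probability $1-o(1)$, the process stays outside $\Omega$ up to $t_*$, and the set $J_*:=\{j:s_j(t_*)\ge4\}$ has at least $c'n$ elements, where $c':=\delta c(\delta)/2$. Condition on the past at $t_*$.

Let $y_*\in(1,2)$ solve $H(y_*)=1-1/\ell$. Say that $j\in J_*$ \emph{escapes} when $5-s_j$ first reaches $y_*$ after $t_*$. A plane that has not escaped has $\tau\ge1/\ell$. So until half of $J_*$ has escaped, $D\ge c'n/(2\ell)$ and
\[
\lambda_t\ge\lambda:=\gamma\ln\bigl(c'n/(2\ell)\bigr).
\]
Up to that time, Lemma~\ref{lem:barrier} applies to $Y=5-s_j$, which starts at or below $1$. Since $H$ is Lipschitz and $\lambda\le\ell$, we have $\int_1^{y_*}e^{\lambda H}\gtrsim e^\lambda/\ell$. The probability that a given plane escapes by that time and before $T$ is therefore
\[
O\bigl((1+T)\,\ell\,e^{-\lambda}\bigr)=O\bigl(1/(c'\ell)\bigr)=o(1).
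\]
By Markov's inequality, with probability $1-o(1)$ fewer than half of the planes escape before $T$. The others have $s_j>3$, which proves the first statement.

\textbf{Few planes away from their circles.} For $j\notin J$, apply Lemma~\ref{lem:barrier} to $Y=s_j$, with $\lambda=10\ell$ and $y=3$. The term containing $\lambda_t$ in~\eqref{eq:radial} vanishes for $s_j<3$. The probability that $s_j$ reaches $3$ before $T$ is at most a constant times
\[
(1+T)\,n^{-10}+\int_1^2e^{10\ell(H-1)}+\delta=\delta+o(1).
\]
Including the planes in $J$, the expected number of indices $i$ for which some plane of $\mathcal I_i$ ever has $s\ge3$ is $(O(\delta)+o(1))\,n$.

Next apply Lemma~\ref{lem:barrier}, using~\eqref{eq:angular}, to $Y=6(\phi_i-\lceil\phi_i(0)\rceil)$ and to $Y=6(\lfloor\phi_i(0)\rfloor-\phi_i)$. Take $\lambda=\beta$ and $y=3$, and stop when a plane of $\mathcal I_i$ has $s\ge3$. Before that time and before $T$, the phase moves by more than $2$ with probability $O((1+T)n^{-\gamma})=o(1)$. Markov's inequality completes the proof.
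\end{proof}

\subsubsection{Finishing the proof}

Let $\mathcal B\subseteq\mathcal G$ consist of the classes that have an integer representative with at least $3n/4$ coordinates of absolute value at most $K^{1/8}$. Then
\begin{equation}\label{eq:ball}
\frac{|\mathcal B|}{|\mathcal G|}\le\frac{2^n\,K^{n/4}\,(3K^{1/8})^n}{K^{n/2}}=(6K^{-1/8})^n.
\end{equation}
With $z$ ranging over the centers of the components of $\mu_0$, define
\[
S:=\Omega^{\mathsf c}\cup\bigcup_z\{x:\lab(x)-\lab(z)\in\mathcal B\}.
\]
The label is uniform under $\pi$. By~\eqref{eq:rare} and~\eqref{eq:ball}, $\pi(S)\le2n^{-7}+(6e^3K^{-1/8})^n=o(1)$. Fix a small $\delta>0$ and a component $x_0\sim\mathcal N(z,a^2I_d)$. We show that $x_t\in S$ for all $t\le T$, with probability $1-O(\delta)-o(1)$.

Suppose that $a\ge1$. If $K-|z_j|\le4a$, an outward displacement of at least $7a$ gives $s_j(0)\ge3$. Otherwise, any displacement of length at most $a$ does so. Thus the planes independently have $s_j(0)\ge3$ with probability bounded below by an absolute constant. For small $\delta$, the first case of Proposition~\ref{prop:dichotomy} applies with probability $1-o(1)$, and we are done.

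Suppose that $a<1$. With probability $1-o(1)$, all but $o(n)$ planes satisfy $|x_{j,0}-z_j|\le K^{1/9}$. Condition on such an $x_0$. In the first case of Proposition~\ref{prop:dichotomy} we are again done. In the second case, at least $3n/4$ of the indices supplied by the proposition involve only planes with $|x_{j,0}-z_j|\le K^{1/9}$. Follow the angles of these planes continuously, first along the segment from $z$ to $x_0$ and then along the trajectory. Choose arbitrary representatives for the other angles. For each of these indices, $\phi_i$ changes by $O(K^{1/9})$ in total. Hence $\lab(x_t)-\lab(z)\in\mathcal B$.

It follows that $\mu_t(S)-\pi(S)\ge1-O(\delta)-o(1)$ for $t\le T$. Since $\delta$ is arbitrary, the theorem follows. \qed

\subsection{Proofs of Theorems~\ref{thm:stationary} and~\ref{thm:reversal}}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
Since $N\le d/\Lambda$, with probability $1-o(1)$ all iterates lie in $\Omega$ and all increments have $\ell_\infty$ norm at most $1/\ln d$. On this event each phase moves by less than $1/6$ per step. Its nearest integer can then change at step $k$ only if $\dist(\phi_i(x_k),\Z)\ge1/3$.

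Given radii in $\Omega$, each phase has law $\mathfrak q_\beta$ modulo $1$. Since $Z(\beta)\ge1/3$, the last event has probability at most $e^{-\beta}=n^{-\gamma}$. The expected total number of changes is thus at most $Nn^{1-\gamma}=o(n)$. So $\lab(x_N)-\lab(x_0)\in\mathcal B$ with probability $1-o(1)$. By~\eqref{eq:ball}, this event has probability $o(1)$ under $\pi\otimes\pi$. The same proof applies to $\pi^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reversal}]
A starting point in $\Omega$ has $J=\emptyset$. The proof of Theorem~\ref{thm:main} then uses only the second case of Proposition~\ref{prop:dichotomy}, which gives part 1.

For part 2, call $f$ \emph{symmetric} if it is invariant under rotating any one symbol plane by $1/K$ of a turn. For such $f$, composed with~\eqref{eq:kernel}, the function $G$ in~\eqref{eq:fastslow} is constant. Since $P_0$ satisfies LSI, the argument of Section~\ref{sec:glue} gives
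\[
\mathcal V_p^{\pi^\circ}(f)\lessapprox(2-p)\,\E_{\pi^\circ}\|\nabla f\|^2.
\]
Letting $p\to2$ shows that $\pi^\circ$ satisfies LSI with constant $\Lambda$ on symmetric functions.

Both $\pi^\circ$ and $\mathcal N(0,I_d)$ are invariant under these rotations, so $\rho_t:=\D\mu_t/\D\pi^\circ$ is symmetric. The R\'enyi dissipation identity and the bound $\ent(\rho_t^q)/\E\rho_t^q\ge\mathcal R_q$, both from~\cite{VW19}, yield
\[
\partial_t\mathcal R_q(\mu_t\mmid\pi^\circ)=-\frac4q\,\frac{\E_{\pi^\circ}\|\nabla\rho_t^{q/2}\|^2}{\E_{\pi^\circ}\rho_t^q}\le-\frac2{q\Lambda}\,\mathcal R_q(\mu_t\mmid\pi^\circ).
\]
The initial divergence is $O(d\ln d)$, which proves part 2.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under smoothness and a Lata\l{}a--Oleszkiewicz inequality, the slow phase in~\cite{CELSZ} cannot be removed by the choice of starting point, even if Talagrand's inequality is added to the assumptions. Our bounds concern the time horizon of local dynamics. They do not address the discretization error, and they are not oracle lower bounds. Two questions remain.
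\begin{itemize}
\item Our barriers have height of order $\ln d$, which makes the condition number grow polylogarithmically. Does a polynomial slow phase from every point persist when $LC_{\mathsf{PI}}$ is an absolute constant?
\item An algorithm that knows the structure of our target can change the label by jumping. Is there a smooth Poincar\'e target for which every first-order algorithm, given one exact sample, needs $\widetilde\Omega(d)$ queries to produce an independent one?
\end{itemize}

\appendix

\section{Additional technical lemmas}

\begin{lemma}\label{lem:onesite}
The measures $\varrho$ and $\mathfrak q_b$, for $0\le b\le\ell$, satisfy LSI with constant $\widetilde O(1)$.
\end{lemma}

\begin{proof}
Each has the form $\mu\propto e^{-aH(s)}\mu_*$ with $0\le a\le10\ell$. For $\varrho$ take $\mu_*=\mathcal N(0,K^2I_2)$. For $\mathfrak q_b$ take $\mu_*$ uniform and $s(\omega)=6|\omega|$.

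Since $e^{-aH}$ is nonincreasing, $\mu$ is a mixture of $\mu_*$ and its conditionings on the sets $\{s\le r\}$, $r\in[1,2]$. These sets are annuli or intervals, and each component $\nu$ satisfies PI with constant $O(K^2)$. Each component gives mass $\gtrsim1/K$ to $\{s\le1\}$, and all have the same conditional law on that set. If $f_*$ is the mean of $f$ under this common law, then $\E_\nu(f-f_*)^2\lesssim K\var_\nu f$. Averaging over $\nu$ gives PI for $\mu$ with constant $O(K^3)$.

Applying the LSI for $\mu_*$ to $f\sqrt{\D\mu/\D\mu_*}$ gives $\ent_\mu(f^2)\lessapprox\E_\mu\|\nabla f\|^2+\E_\mu f^2$. Apply this to $f-\E_\mu f$, and conclude by PI and Rothaus' inequality $\ent(f^2)\le\ent((f-\E f)^2)+2\var f$; see~\cite[Section 5.1]{BGL}.
\end{proof}

The second part of the next lemma treats the large and the bounded values of a density separately, in the spirit of~\cite{CG}.

\begin{lemma}\label{lem:growth}
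Below, $E$ ranges over closed sets and $k$ over positive integers.
\begin{enumerate}
\item If $\mu$ satisfies LSI on $\R^d$ with constant $C$, then $\mu(E^{5\sqrt{Ck}})\ge\min\{2^k\mu(E),1/2\}$.
\item Let $\mu$ be a probability measure on $\R^d$ or on a finite metric space, with $\mu(E^{\sqrt{Ck}})\ge\min\{2^k\mu(E),1/4\}$ for all $E$ and $k$. Then for every probability measure $\nu$ there is a probability measure $\nu'$ with
\[
W_2^2(\nu,\nu')\lesssim C\,\KL(\nu\mmid\mu),\qquad\chi^2(\nu'\mmid\mu)\lesssim\KL(\nu\mmid\mu).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, apply LSI to $(1-\dist(\cdot,E^t)/r)_+$ to get
\[
\mu(E^t)\ln\frac1{\mu(E^{t+r})}\le\frac{2C}{r^2}\,\mu(E^{t+r}).
\]
Thus, if $\mu(E^{t+r})\le2^{-j}$ and $r^2=6C/j$, then $\mu(E^t)\le\mu(E^{t+r})/2$. If $\mu(E^{5\sqrt{Ck}})\le1/2$, use this successively for $j=1,\dots,k$, noting that $\sum_{j\le k}\sqrt{6C/j}\le5\sqrt{Ck}$.

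For part 2, let $g=\D\nu/\D\mu$. For $k\ge1$, let $\nu_k$ be the restriction of $\nu$ to $\{4^k<g\le4^{k+1}\}$, and let $m_k$ be its mass. Since $\KL(\nu\mmid\mu)=\int(g\ln g-g+1)\,\D\mu$,
\[
\int_{g\le4}(g-1)^2\,\D\mu+\sum_{k\ge1}k\,m_k\lesssim\KL(\nu\mmid\mu).
\]
With $r_k^2:=C(3k+2)$, the hypothesis gives
\[
\nu_k(E)\le\min\{4^{k+1}\mu(E),\ m_k\}\le(2^{-k}+4m_k)\,\mu(E^{r_k})\qquad\text{for all closed }E.
\]
By the Hall--Strassen theorem~\cite{Str}, this condition allows $\nu_k$ to be transported, over distances at most $r_k$, to a measure bounded by $(2^{-k}+4m_k)\mu$. Do this for every $k$, and leave the rest of $\nu$ in place. The total cost is at most $\sum_kr_k^2m_k\lesssim C\,\KL(\nu\mmid\mu)$.

The resulting density is $g\mathbf 1_{g\le4}+g'$, where $0\le g'\le5$ and $\int g'\,\D\mu=\sum_km_k$. Its chi-squared divergence from $\mu$ is at most $2\int_{g\le4}(g-1)^2\,\D\mu+12\sum_km_k$.
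\end{proof}

\begin{lemma}\label{lem:barrier}
Let $\lambda\ge0$, $\kappa\ge1$ and $1<y\le3$. Let $Y$ be a continuous semimartingale with deterministic $Y_0\le y$. Suppose that, up to a stopping time $T_*$ and whenever $0<Y_t<3$,
\[
\D Y_t=a_t\,\D t+\sqrt{2v_t}\,\D B_t,\qquad0\le v_t\le\kappa,\qquad a_t\le-v_t\,\bigl(\lambda H'(Y_t)-\kappa\bigr).
\]
Then, with a constant $C_\kappa$ depending only on $\kappa$,
\[
\mathbb P\{Y\text{ reaches }y\text{ by time }T\wedge T_*\}\le C_\kappa\,\frac{1+T+\int_1^{Y_0\vee1}e^{\lambda H}}{\int_1^ye^{\lambda H}}.
\]
\end{lemma}

\begin{proof}
Choose a smooth $\eta:\R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $e^{-\kappa r}$ for $r\ge1$. Put $g(r):=\int_0^r\eta\,e^{\lambda H}$. Until $Y$ reaches $y$, the drift of $g(Y_t)$ is
\[
v_tg''+a_tg'\le v_t\,(\eta'+\kappa\eta)\,e^{\lambda H}.
\]
The right side vanishes for $Y_t\ge1$. It is bounded in terms of $\kappa$ for $Y_t\le1$, where $H=0$. By optional stopping, the probability in question is at most $(g(Y_0)+O_\kappa(T))/g(y)$. The result follows since $e^{-3\kappa}\le\eta\le1$ on $[1,3]$.
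\end{proof}

\end{document}
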